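\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Width}{\operatorname{Width}}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\Violation}{\operatorname{Violation}}

\title{Safe Exploration without a Feature Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
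\maketitle

\begin{abstract}
We study episodic Constrained Markov Decision Processes (CMDPs) with a finite action set $\calA$ in which the transition kernel of each step belongs to a known convex class. Linear kernel CMDPs are the main example. Existing guarantees grow with the feature dimension $d$ or, for general classes, with the metric entropy. We show that neither is needed. The relevant quantity is the \emph{leave-one-out width}, which measures how well the transition law at each of $K$ state-action pairs can be inferred from samples at the other pairs. Over $K$ episodes of length $H$, our algorithm has regret and constraint violation at most the width plus $\sqrt K$, up to factors polynomial in $H$, $\log|\calA|$ and $\log K$. It needs no Slater condition. For every centrally symmetric class, the width is also a lower bound on the worst-case regret, up to a logarithm. Up to these factors, one algorithm attains $\sqrt{dK}$ for linear kernel CMDPs, $\sqrt{|\calS||\calA|K}$ for tabular CMDPs, and $\sqrt K$ for systems driven by observed or censored noise of arbitrary law. We prove that value-targeted regression cannot attain the last rate. The main step is a multiplicative policy update that collects data for all policies at once in $\tilde O(H\log|\calA|)$ rounds, however large the model class is.
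\end{abstract}

\section{Introduction}

In safe reinforcement learning, an agent collects reward in an unknown environment while keeping a second quantity, the utility, above a threshold. The usual model is the Constrained Markov Decision Process (CMDP)~\cite{altman}. Ding, Wei, Yang, Wang and Jovanovi\'c~\cite{ding} gave a provably efficient algorithm, OPDOP, for CMDPs whose transition kernels are linear in $d$ known features. Its regret and constraint violation are $\tilde O(dH^{2.5}\sqrt T)$, where $H$ is the horizon and $T=HK$ is the number of steps in $K$ episodes.

Their paper analyzes two policy evaluation methods. On a tabular CMDP, where $d=|\calS|^2|\calA|$, least squares gives a bound proportional to $|\calS|^2|\calA|$, while visit counts give $|\calS|\sqrt{|\calA|}$. The authors attribute the loss to least squares and offer the remedy for the tabular case only. One difference between the two methods does not involve finiteness. Least squares keeps a single number from each transition, the estimated value of the next state. Counting keeps the next state itself. This suggests the following question.

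\medskip
\noindent\textbf{If the learner uses the whole next state, what takes the place of the feature dimension?}
\medskip

\noindent\textbf{Contribution.} We answer this question with the leave-one-out width, defined in~\eqref{eq.width}.
\begin{itemize}
\item For arbitrary convex classes of kernels, we bound the regret and the constraint violation by the width plus $\sqrt K$, up to factors polynomial in $H$, $\log|\calA|$ and $\log K$ (Theorem~\ref{thm.main}). No dimension, covering number, norm bound or Slater constant appears, even in lower-order terms.
\item The bound is $\tilde O(H^4\log|\calA|\sqrt{\kappa T})$ with $\kappa=d$ for linear kernel CMDPs, $\kappa=|\calS||\calA|$ for tabular CMDPs, and $\kappa=1$ for systems driven by observed or censored noise (Corollary~\ref{cor.cases}).
\item The width is a lower bound, up to a logarithm, for every centrally symmetric class (Theorem~\ref{thm.lower}).
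\item There are linear kernel CMDPs on which our regret is $\tilde O(\sqrt K)$ while value-targeted regression, including OPDOP, has regret $\Omega(\sqrt{dK})$ (Theorem~\ref{thm.vtr}).
\end{itemize}
These results are statistical. We make no claim about running time, and our power of $H$ is larger than that of specialized algorithms.

\medskip
\noindent\textbf{Related Work.} Value-targeted regression~\cite{ayoub} attains regret $\tilde O(d\sqrt{H^3K})$ in unconstrained linear kernel MDPs with $d\ge H$ and large $K$. The matching lower bound uses $2^{d-1}$ actions~\cite{zhou}. Yu, Bae and Lee~\cite{yu} reach the same leading term for CMDPs, even with adversarial rewards, under the Slater condition. For fixed rewards, our worst-case bound is smaller once $d$ exceeds $H^6\log^2|\calA|$ by logarithmic factors. Guarantees without the Slater condition are known for the different model of linear CMDPs~\cite{strict}.

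For general model classes, regret bounds multiply an eluder dimension or a decision-estimation coefficient by the entropy of the class~\cite{osband,foster,wang}. The entropy can be replaced by a measure of the size of the policy space when the set of \emph{trajectory} laws is convex~\cite{chen}. Convexity at each step does not imply this. Side observations in finite MDPs are studied in~\cite{dann}. Closest to our question, Wan et al.~\cite{wan} show that observing an exogenous noise of effective dimension $r$ improves the minimax regret from $\tilde\Theta(Hr\sqrt K)$ to $\tilde\Theta(H\sqrt{rK})$, with no restriction on the number of actions. We remove $r$ at the price of $\log|\calA|$ and powers of $H$, and we allow censoring.

Several of our tools are borrowed. For finite-armed linear bandits, Auer~\cite{auer} obtains the rate $\sqrt{dK}$ by selecting samples without looking at their responses. Our sealed samples follow this idea. Lemma~\ref{lem.est} is a version of the theory of linear functionals over convex classes~\cite{donoho,juditsky}. Comparing all policies with the uniform one at cost $|\calA|^H$ comes from~\cite{kearns}, action elimination from~\cite{evendar}, and the noisy search for a multiplier is in the spirit of~\cite{agarwal}. The width is a relative of the star number~\cite{hanneke} and of total sensitivity~\cite{langberg}. To our knowledge, the exploration scheme analyzed in Lemmas~\ref{lem.small} and~\ref{lem.valid} is new, although it resembles multiplicative algorithms for optimal design~\cite{silvey}.

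\section{Problem Setup}\label{sec.setup}

An episodic CMDP has a state space $\calS$, a finite action set $\calA$ with $|\calA|\ge2$, a horizon $H$, a fixed initial state $x_1$, unknown kernels $\PP_1,\dots,\PP_H$, and reward and utility functions $r_h,g_h:\calS\times\calA\to[0,1]$. We take $\calS$ countable, possibly infinite, so that no measurability questions arise. We first treat $r$ and $g$ as known and remove this assumption below.

We write $z=(x,a)$ for a state-action pair. For a kernel $P$, let $P(z)$ be the law of the next state and let $PV(z)$ be the mean of $V$ under this law. In episode $k$ the agent plays a Markov policy $\pi^k$ and observes its trajectory. The expected total reward and utility of a policy $\pi$ from $x_1$ are $V_r^\pi$ and $V_g^\pi$.

\medskip
\noindent\textbf{Learning Performance.} Fix a threshold $b\in[0,H]$ and let $V^\star=\sup\{V_r^\pi:V_g^\pi\ge b\}$. We use the criteria of~\cite{ding},
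\[
\Regret(K)=\sum_{k=1}^K\big(V^\star-V_r^{\pi^k}\big),\qquad
\Violation(K)=\Big[\sum_{k=1}^K\big(b-V_g^{\pi^k}\big)\Big]_+ .
\]

\begin{assumption}[Feasibility]\label{as.feas}
Some policy satisfies $V_g^\pi\ge b$.
\end{assumption}

\noindent\textbf{Convex Function Approximation.} Our only structural assumption is the following.

\begin{assumption}[Convexity]\label{as.convex}
For each $h$, the kernel $\PP_h$ belongs to a known convex set $\calP_h$ of kernels.
\end{assumption}

In a linear kernel CMDP, $\calP_h$ consists of all kernels of the form $P(x'\,|\,x,a)=\langle\psi(x,a,x'),\theta\rangle$ with $\theta\in\mathbb R^d$, where $\psi$ is known.

\medskip
\noindent\textbf{Leave-One-Out Width.} Let $\TV$ denote total variation distance, and let
\[
\Delta(\mu,\nu)=\sum_y\frac{(\mu(y)-\nu(y))^2}{\mu(y)+\nu(y)}\qquad(0/0=0)
\]
be the triangular discrimination. It is within constant factors of the squared Hellinger distance. A \emph{design} is a list $Z=(z_1,\dots,z_n)$ of pairs, with repetitions allowed. We write $Z_{-i}$ for this list without its $i$th entry. For a convex class $\calP$ and a number $q\ge1$, define
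\begin{align}
\Gamma_q(z\,|\,Z)&=\sup\Big\{\TV\big(P(z),P'(z)\big):\ P,P'\in\calP,\ \sum_i\Delta\big(P(z_i),P'(z_i)\big)\le q\Big\},\notag\\
\Width_q(n;\calP)&=\sup_{Z:\,|Z|\le n}\ \sum_i\Gamma_q(z_i\,|\,Z_{-i}).\label{eq.width}
\end{align}
Thus $\Gamma_q(z\,|\,Z)$ is the largest disagreement at $z$ between two models that are hard to distinguish from one sample at each entry of $Z$. Adding entries to $Z$ can only decrease it. We set $\Width_q(n)=\max_h\Width_q(n;\calP_h)$. Convexity gives $\Width_q\le q\Width_1$; see~\eqref{eq.scale}.

\medskip
\noindent\textbf{Bandit Feedback.} Suppose that $r_h$ and $g_h$ are unknown members of known convex classes of $[0,1]$-valued functions and are observed only at visited pairs. This includes the linear classes of~\cite{ding}. Replace step $h$ by three steps,
\[
x\ \xrightarrow{\ a\ }\ (x,a,c)\ \longrightarrow\ (x,a,c')\ \longrightarrow\ x'.
\]
Here $c,c'\in\{0,1\}$ are coins that the agent tosses with the observed biases $r_h(x,a)$ and $g_h(x,a)$. Actions at the two inserted states have no effect. The first inserted state pays reward $c$, and the second pays utility $c'$. The new CMDP has known reward and utility functions, horizon $3H$, and the same policy values. It satisfies Assumption~\ref{as.convex}, because the law of a coin is affine in its bias. Our results therefore cover bandit feedback, with the two classes of coins included in the maximum that defines $\Width_q$.

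\section{Proposed Algorithm}

Algorithm~\ref{alg.dual} is \underline{S}ealed \underline{P}rim\underline{A}l-\underline{D}ual \underline{E}xploration (SPADE). It has three components. The dual update searches for a Lagrange multiplier. Policy evaluation estimates one Bellman backup at a time from whole next states. Policy improvement, given in Algorithm~\ref{alg.primal}, solves the unconstrained problem for the current multiplier.

For $K\ge16$ and a failure probability $p\in(0,1)$, the parameters are
\begin{equation}\label{eq.param}
\begin{gathered}
q=H\log|\calA|+5\log(K/p),\qquad N=\lceil q\log\log K\rceil,\\
R_0=C_0H^4N\Big(1+\Width_q\big(\tfrac{K}{Hq}\big)\Big)\log K,\\
R=R_0+8H\sqrt{K\log(K/p)},\qquad \tau=2800\,R\,(\log K)/K,
\end{gathered}
\end{equation}
where $C_0$ is a sufficiently large absolute constant. Any upper bound on the width may be used in its place. We abbreviate $\Gamma_q$ to $\Gamma$, and at step $h$ it refers to the class $\calP_h$. The \emph{observed surplus} of an episode is $\sum_hg_h(x_h,a_h)-(b-\tau)$.

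\begin{algorithm}[ht]
\caption{Sealed Primal-Dual Exploration (SPADE)}\label{alg.dual}
\begin{algorithmic}[1]
\State Set $Y_-=0$, $Y_+=\infty$ and the balance $B=0$. The stores $\calB_-$ and $\calB_+$ are empty.
\For{epoch $1,2,\dots$, stopping as soon as $K$ episodes have been played}
\State Set $\rho=\min\{Y_+-Y_-,\,1+Y_-\}$, $Y=Y_-+\rho/2$ and $M=\lceil8(1+Y_-)/\rho\rceil$.
\State Start a fresh copy of Algorithm~\ref{alg.primal} with reward $f=(r+Yg)/(1+Y)$.
\Repeat
\State Resume the copy until the observed surplus $X$ since resumption has $|X|\ge R$.
\State Call the list of policies just played a \emph{block}, with the sign of $X$. Add $X$ to $B$.
\While{$|B|>2R$}
\State Let $s$ be the sign opposite to that of $B$.
\If{$\calB_s$ is nonempty}
\State Replay its next block in cyclic order and add the observed surplus to $B$.
\Else
\State Write off part of the balance: $B\gets B+sR$.
\EndIf
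\EndWhile
\Until{the copy has produced $M$ blocks of one sign $s$}
\State Set $Y_s\gets Y+s\rho/4$ and replace $\calB_s$ by these $M$ blocks.
\EndFor
\end{algorithmic}
\end{algorithm}

\medskip
\noindent\textbf{Dual Update.} The interval $[Y_-,Y_+]$ brackets an optimal multiplier. A large surplus at $Y$ shows that the optimal multiplier cannot be much larger than $Y$. The policies that produced this surplus are then a cheap source of utility, so we store them and replay them to cancel later deficits. Deficits are treated symmetrically. Lowering the threshold by $\tau$ takes the place of the Slater condition.

\medskip
\noindent\textbf{Policy Evaluation.} We never estimate the model, which may be impossible. We use a separate estimator for each backup.

\begin{lemma}[Pointwise Backup]\label{lem.est}
Fix a convex class $\calP$, a design $Z=(z_1,\dots,z_n)$, a pair $z$ and a function $V:\calS\to[0,c]$. There is an estimate $\widehat PV(z)\in[0,c]$, computed from next states $y_1,\dots,y_n$, with the following property. For every $P\in\calP$, if the $y_i\sim P(z_i)$ are independent, then with probability at least $1-2e^{-q}$,
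\[
|\widehat PV(z)-PV(z)|\le5c\,\Gamma(z\,|\,Z).
\]
\end{lemma}

This guarantee is not uniform in $V$ or $z$. In particular, $V$ must not depend on the $y_i$. The requirement is hard to meet during exploration: the next states seen at step $h$ determine where the agent goes later, and hence the value estimates at step $h+1$. Fresh data restore independence, but they are affordable only if exploration takes few rounds.

\medskip
\noindent\textbf{Policy Improvement.} Algorithm~\ref{alg.primal} keeps a set $\calA_h(x)$ of active actions at each state, and all sums over actions in this paragraph range over that set. It also keeps positive uncertainty functions $W_h^t(x,a)$, where $t$ is the round. We set
\begin{equation}\label{eq.policy}
W_h^t(x)=\Big(\sum_aW_h^t(x,a)^q\Big)^{1/q},\qquad
\pi_h^t(a\,|\,x)\ \propto\ W_h^{t-1}(x,a)^{q-1}.
\end{equation}
For each step $h$, round $t$ collects an \emph{open} sample with design $Z_h^t$ and a \emph{sealed} sample with design $\tilde Z_h^t$. The next states of the sealed sample are not used until exploration ends. Starting from $U_{H+1}^t=W^t_{H+1}=0$, we compute for $h=H,\dots,1$
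\begin{align}
U_h^t(z)&=\min\Big\{W_h^{t-1}(z),\ \widehat PU_{h+1}^t(z)+15\,\Gamma(z\,|\,Z_h^t)+5\,\Gamma(z\,|\,\tilde Z_h^t)+\tfrac1K\Big\},\label{eq.Uz}\\
U_h^t(x)&=\sum_a\Big(\frac{W_h^{t-1}(x,a)}{W_h^{t-1}(x)}\Big)^{q-1}U_h^t(x,a),\label{eq.Ux}\\
W_h^t(z)&=W_h^{t-1}(z)^{1-1/q}\,U_h^t(z)^{1/q}.\label{eq.Wz}
\end{align}
The estimate in~\eqref{eq.Uz} uses the open sample of round $t$ and step $h$, with $c=3$. In words, $U^t$ is an optimistic evaluation of the uncertainty met by $\pi^t$, and $W^t$ moves toward it geometrically.

\begin{algorithm}[ht]
\caption{Multiplicative Exploration with Elimination}\label{alg.primal}
\begin{algorithmic}[1]
\State \textbf{Input}: rewards $f_h:\calS\times\calA\to[0,1]$. Set $\calA_h(x)=\calA$ for all $h$ and $x$.
\For{phase $j=1,2,\dots$}
\State Set $n=2^{j-1}$ and $W_h^0(x,a)=e^{(H-h)/H}$.
\For{round $t=1,\dots,N$}
\For{step $h=1,\dots,H$}
\State Play $\pi^t$ for $2n$ episodes and keep only their transitions at step $h$.
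\State Declare the first $n$ transitions open and the other $n$ sealed.
\EndFor
\State Compute $U^t$ and $W^t$ by~\eqref{eq.Uz}--\eqref{eq.Wz}.
\EndFor
\State Set $w_h(x)=\min\{1,W_h^N(x)\}$ and $\widehat V_{H+1}=0$.
\For{step $h=H,\dots,1$}
\State Pool the $N$ sealed samples of step $h$, and call the pooled design $\tilde Z_h$.
\State Set $\widehat Q_h=f_h+\widehat P\widehat V_{h+1}$, using the pooled sample and $c=H-h$.
\State Set $\widehat V_h(x)=\max_{a\in\calA_h(x)}\widehat Q_h(x,a)$.
\State Remove from $\calA_h(x)$ every $a$ with $\widehat Q_h(x,a)<\widehat V_h(x)-4Hw_h(x)$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret and Constraint Violation Analysis}

Throughout, $\tilde O$ hides absolute constants and powers of $\log(K/p)$.

\begin{theorem}[Convex Classes: Regret and Constraint Violation]\label{thm.main}
Under Assumptions~\ref{as.feas} and~\ref{as.convex}, run Algorithm~\ref{alg.dual} with the parameters~\eqref{eq.param}. With probability at least $1-p$, both $\Regret(K)$ and $\Violation(K)$ are at most
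\[
CR\log K=\tilde O\Big(H^5\log|\calA|\,\Big(1+\Width_q\big(\tfrac K{Hq}\big)\Big)+H\sqrt K\Big),
\]
where $C$ is an absolute constant.
\end{theorem}

The width concerns a single step and a fixed design. The theorem shows that it also controls adaptive exploration over many steps.

\subsection{Proof Outline of Theorem~\ref{thm.main}}

We list the main steps here and prove them in Appendix~\ref{app.main}.

\medskip
\noindent\textbf{Regret Analysis.} Consider one phase of Algorithm~\ref{alg.primal}, with sample size $n$, and condition on the earlier phases. A policy meets little uncertainty when that uncertainty is measured by its own data, so $U_1^t(x_1)$ is small. Each round moves $\log W_1(x_1)$ a fraction $1/q$ of the way toward $\log U_1^t(x_1)$. This gives the first lemma.

\begin{lemma}[Small Uncertainty]\label{lem.small}
Let $\epsilon_n=\Width_q(n+1)/(n+1)+1/K$. With probability at least $1-e^{-q}$, we have $w_1(x_1)\le800H\epsilon_n$.
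\end{lemma}

Although $W$ is built from evaluations of only $N$ policies, it bounds the uncertainty of every active policy. The reason is that geometric means preserve Bellman inequalities. Call $(h,z)$ \emph{bad} if $z$ is active at step $h$ and one of the $N+1$ estimates computed at $(h,z)$ in this phase violates the bound of Lemma~\ref{lem.est}. Let $\eta_h(z)=\min\{1,5\Gamma(z\,|\,\tilde Z_h)\}$.

\begin{lemma}[Bellman Inequality]\label{lem.valid}
If $z=(x,a)$ is active at step $h$ and $(h,z)$ is not bad, then
\[
w_h(x)\ge\eta_h(z)+(1-\eta_h(z))\,\PP_hw_{h+1}(z).
\]
\end{lemma}

There may be infinitely many bad pairs. Since $q>H\log|\calA|$, however, no policy is likely to reach one, and elimination is sound.

\begin{lemma}[Elimination]\label{lem.elim}
Let $V^\dagger$ be the best value for the reward $f$ among policies that use only actions active at the start of the phase. The following holds with probability at least $1-4(N+1)K|\calA|^He^{-q}$. Every policy that uses only surviving actions has value at least $V^\dagger-8H^2(w_1(x_1)+1/K)$, and some such policy has value at least $V^\dagger-4H^2/K$.
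\end{lemma}

\begin{lemma}[Unconstrained Regret]\label{lem.base}
With probability at least $1-p/(2K)$, the first $K$ episodes of Algorithm~\ref{alg.primal} satisfy $\sum_k\big(\max_\pi V_f^\pi-V_f^{\pi^k}\big)\le R_0$.
\end{lemma}

\noindent\textbf{Constraint Violation Analysis.} We may assume $\tau\le H$, since otherwise the claimed bound exceeds $HK$. Define the expected surplus, the Lagrangian and the dual function by
\[
\sigma(\pi)=V_g^\pi-b+\tau,\qquad\calL(\pi,Y)=V_r^\pi+Y\sigma(\pi),\qquad\calD(Y)=\sup_\pi\calL(\pi,Y).
\]
Feasibility gives $\calD(Y)\ge V^\star+Y\tau$. Since $\calD$ is continuous and $\calD(0)\le H$, it has a minimizer $Y^\star$ on $[0,\infty)$, and $Y^\star\le H/\tau\le K$. Put $G(\pi)=\calD(Y^\star)-\calL(\pi,Y^\star)\ge0$. We extend $G$ and $\sigma$ to collections of episodes by summation.

\begin{lemma}[Dual Update]\label{lem.dual}
Let $J=10\log K$. With probability at least $1-p$,
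\[
G([K])\le220J(1+Y^\star)R,\qquad Y^\star\sigma([K])\le60J(1+Y^\star)R,\qquad\sigma([K])\ge-54JR.
\]
\end{lemma}

Every policy satisfies $V^\star-V_r^\pi\le G(\pi)+Y^\star\sigma(\pi)-Y^\star\tau$. Since $K\tau=280JR$, Lemma~\ref{lem.dual} gives
\begin{align*}
\Regret(K)&\le280J(1+Y^\star)R-Y^\star K\tau=280JR,\\
\Violation(K)&=[K\tau-\sigma([K])]_+\le334JR.
\end{align*}
The multiplier cancels, and Theorem~\ref{thm.main} follows.

\section{Further Results on Special Cases and Optimality}\label{sec.further}

The proofs for this section are in Appendix~\ref{app.further}.

\medskip
\noindent\textbf{Special Cases.} Write $z\preceq z'$ if a sample at $z$ can be simulated from a sample at $z'$. Formally, there is a single Markov kernel that maps $P(z')$ to $P(z)$ for all $P\in\calP$. A \emph{chain} is a set of pairs of which any two are comparable.

\begin{lemma}[Width Bounds]\label{lem.width}
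Let $q\ge2$.
\begin{enumerate}
\item[(a)] If the differences of members of $\calP$ span a space of dimension at most $d$, then $\Width_q(n;\calP)\le\sqrt{qdn}$.
\item[(b)] If $\calS\times\calA$ is a union of $L$ chains, then $\Width_q(n;\calP)\le2\sqrt{qLn}$.
\end{enumerate}
\end{lemma}

\begin{cor}\label{cor.cases}
Under Assumption~\ref{as.feas}, with probability at least $1-p$, SPADE has regret and constraint violation $\tilde O(H^4\log|\calA|\sqrt{\kappa T})$, where
\begin{enumerate}
\item[(i)] $\kappa=d$ for linear kernel CMDPs with $d$-dimensional features and bandit feedback;
\item[(ii)] $\kappa=|\calS||\calA|$ for tabular CMDPs with bandit feedback;
\item[(iii)] $\kappa=1$ if $r$ and $g$ are known and the next state at $(h,z)$ is a known injective function of $\min\{\xi_h,\ell_h(z)\}$. Here the noises $\xi_h\in\mathbb N$ are independent with arbitrary unknown laws, and the levels $\ell_h(z)\in\mathbb N\cup\{\infty\}$ are known.
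\end{enumerate}
\end{cor}

In case (ii), the general algorithm recovers the known optimal dependence on $|\calS|$ and $|\calA|$, up to logarithms. Case (iii) covers observed noise, for which $\ell_h=\infty$. It also covers lost-sales inventory control with any lead time and a service constraint. There $\xi_h$ is the demand, $\ell_h$ is the available stock, and the state records the latest sales. The comparison is with the optimal constrained policy, and the number of possible demand values does not enter the bound.

\medskip
\noindent\textbf{A Lower Bound for Every Symmetric Class.} A class $\calP$ is \emph{centrally symmetric} if it contains a kernel $\bar P$ such that $2\bar P-P\in\calP$ for all $P\in\calP$. A norm ball of valid parameters around a nominal model is an example, in any dimension.

A family of CMDPs is \emph{assembled from} $\calP$ if each step $h$ has an unknown $P_h\in\calP$ and every transition at that step is of one of two kinds. Either it has a known law, or it is a known injective function of a draw from $P_h(z)$ at a known pair $z$. Injective maps preserve $\TV$ and $\Delta$, and known transitions contribute nothing to~\eqref{eq.width}. So the width of an assembled family is at most that of $\calP$.

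\begin{theorem}[Lower Bound]\label{thm.lower}
Let $\calP$ be convex and centrally symmetric. For every $K$ there is a family assembled from $\calP$, with $H=2$, at most $2K$ actions and a vacuous constraint, such that every algorithm has
\[
\EE\,\Regret(K)\ge\frac{\Width_1(K;\calP)}{1536\,(1+\log K)}
\]
on some member of the family.
\end{theorem}

Hence, for each such class and for $H\ge2$ and $|\calA|\ge2K$, the minimax regret of the hardest assembled family lies between
\[
\Omega\big(\Width_1(K;\calP)/\log K\big)\qquad\text{and}\qquad
\mathrm{poly}(H,\log|\calA|)\cdot\big(\Width_1(K;\calP)+\sqrt K\big).
\]
Without a constraint, Lemma~\ref{lem.base} replaces $\sqrt K$ by $1$. Some dependence on $|\calA|$ is unavoidable, by the lower bound of~\cite{zhou} and Lemma~\ref{lem.width}(a).

\medskip
\noindent\textbf{The Cost of Value-Targeted Regression.} Consider the following family with $H=3$, $\calA=\{\pm1\}$ and a vacuous constraint. The first step moves to a uniformly random $j\in[m]$. After action $a$, the second step moves to $(j,a,\xi)$, where $\xi\in\{\pm1\}^m$ has probability $2^{-m}(1+\langle\theta,\xi\rangle)$ and $\|\theta\|_1\le1$. The only reward is $(1+a\xi_j)/2$, paid at the third step. This is a linear kernel family with $d=m+1$.

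Call a learner \emph{value-targeted} if it uses each past $\xi$ only through $a\xi_j$. This holds for every regression on $V_3(x_3)$ in which $V_3$ is a function of the final reward. In particular, it holds for OPDOP with least-squares evaluation, under any tuning, when the reward features depend only on the reward.

\begin{theorem}[Separation]\label{thm.vtr}
If $K\ge m^3$, every value-targeted learner has expected regret at least $\sqrt{mK}/16$ on some member of this family. If the law of $\xi$ is unrestricted, the same holds for all $K\ge m$. In both cases SPADE has regret $\tilde O(\sqrt K)$, uniformly in $m$.
\end{theorem}

For an unrestricted law and $m=K$, the separation is between linear regret and $\tilde O(\sqrt K)$.

\section{Concluding Remarks}

With finitely many actions, safe exploration in a convex model class is controlled by a one-step leave-one-out quantity. The feature dimension is one way to bound this quantity, and the resulting bound can be arbitrarily loose. Three questions remain. We have not optimized the powers of $H$ and $\log|\calA|$. We do not claim that the width is tight for classes without central symmetry. Finally, our algorithm defines its estimates at every state, so an efficient implementation would require further structure.

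\appendix

\section{Preliminaries}

The triangular discrimination is an $f$-divergence. It is therefore jointly convex and does not increase under Markov kernels. Also $\Delta\le2$, and the Cauchy--Schwarz inequality gives $\TV^2\le\Delta/2$.

Let $P,P'\in\calP$ and put $t=\sum_i\Delta(P(z_i),P'(z_i))$. Then
\begin{equation}\label{eq.scale}
\TV(P(z),P'(z))\le\max\{1,t/q\}\,\Gamma_q(z\,|\,Z).
\end{equation}
For $t\le q$ this is the definition. For $t>q$, replace $P'$ by $P+(q/t)(P'-P)\in\calP$. By convexity the sum of discriminations becomes at most $q$, while the total variation distance is multiplied by $q/t$.

We use Ky Fan's minimax theorem~\cite{fan} in the following form. Let $\mathcal U$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a convex set. If $\Phi:\mathcal U\times\mathcal Y\to\mathbb R$ is convex and continuous in its first argument and concave in its second, then $\min_{\mathcal U}\sup_{\mathcal Y}\Phi=\sup_{\mathcal Y}\min_{\mathcal U}\Phi$.

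\begin{proof}[Proof of Lemma~\ref{lem.est}]
The case $c=0$ is trivial, so by scaling take $c=1$. Write $\Gamma=\Gamma(z\,|\,Z)$. If $\Gamma=0$, then~\eqref{eq.scale} shows that $PV(z)$ does not depend on $P$, and we output this number.

Otherwise put $s=4\Gamma/q$ and $\mathcal U=[-1,1]^{[n]\times\calS}$. This set is compact and metrizable in the product topology. For $u=(u_1,\dots,u_n)\in\mathcal U$, define
\[
F_\pm(u,P)=s\sum_iP(\pm u_i+u_i^2)(z_i)\mp PV(z),\qquad
\Phi(u;P,P')=F_+(u,P)+F_-(u,P').
\]
The function $\Phi$ is affine in $(P,P')$ and convex in $u$. It is continuous in $u$ by dominated convergence. Given $P$ and $P'$, choose
\[
u_i(y)=\frac{P'(y\,|\,z_i)-P(y\,|\,z_i)}{2\,(P(y\,|\,z_i)+P'(y\,|\,z_i))}.
\]
With $t$ as in~\eqref{eq.scale}, this choice gives
\[
\Phi=(P'-P)V(z)-st/4\le\Gamma\max\{1,t/q\}-\Gamma t/q\le\Gamma .
\]
By the minimax theorem, a single $u$ satisfies $\sup_PF_+(u,P)+\sup_PF_-(u,P)\le\Gamma$. Both suprema are finite. Hence there is a constant $c_0$ such that $\pm c_0+F_\pm(u,P)\le\Gamma/2$ for both signs and all $P$.

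Consider the estimate $c_0+s\sum_iu_i(y_i)$. We have $e^v\le1+v+v^2$ on $[-1,1]$, so $\EE e^{\pm u_i(y_i)}\le\exp(P(\pm u_i+u_i^2)(z_i))$. By Markov's inequality, with probability at least $1-2e^{-q}$,
\[
\pm\sum_iu_i(y_i)\le\sum_iP(\pm u_i+u_i^2)(z_i)+q
\]
for both signs. The error is then at most $\Gamma/2+sq\le5\Gamma$. Clipping the estimate to $[0,1]$ does not increase the error.
\end{proof}

\section{Proof of Regret and Constraint Violation}\label{app.main}

\subsection{Proof of the Unconstrained Regret Bound}

Fix a phase and condition on the earlier ones. We first record two facts.

\medskip
\noindent\emph{Algebra of the update.} By~\eqref{eq.policy},~\eqref{eq.Ux} and~\eqref{eq.Wz},
\[
W_h^t(x)^q=\sum_aW_h^{t-1}(x,a)^{q-1}U_h^t(x,a)=W_h^{t-1}(x)^{q-1}U_h^t(x).
\]
So the geometric update also holds at states:
\begin{equation}\label{eq.Wx}
W_h^t(x)=W_h^{t-1}(x)^{1-1/q}\,U_h^t(x)^{1/q}.
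\end{equation}
We have $0<U_h^t\le W_h^t\le W_h^{t-1}$, both at pairs and at states. Since $|\calA|^{1/q}\le e^{1/H}$, we also have $W_h^0(x)\le e^{(H-h+1)/H}\le e$. This justifies the choice $c=3$. By H\"older's inequality, the weights in~\eqref{eq.Ux} sum to at most $|\calA|^{1/q}$. They are proportional to $\pi_h^t(\cdot\,|\,x)$, and therefore
\begin{equation}\label{eq.onpolicy}
U_h^t(x)\le e^{1/H}\sum_a\pi_h^t(a\,|\,x)\,U_h^t(x,a).
\end{equation}

\noindent\emph{Independence.} Samples for different steps come from different episodes. The target $U_{h+1}^t$ is determined by earlier rounds and by the samples of round $t$ for steps after $h$. Given these and $Z_h^t$, the open next states for step $h$ are independent with laws $\PP_h(z_i)$. So Lemma~\ref{lem.est} applies to~\eqref{eq.Uz}.

No sealed next state is used during the $N$ rounds. Given all open samples and all sealed designs, the sealed next states are therefore independent with their true laws. The target $\widehat V_{h+1}$ uses only those for steps after $h$, so Lemma~\ref{lem.est} also applies to $\widehat P\widehat V_{h+1}$. Consequently, for each fixed $(h,z)$,
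\begin{equation}\label{eq.bad}
\Pr\big((h,z)\text{ is bad}\big)\le2(N+1)e^{-q}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem.small}]
Condition on the rounds before $t$, and let $\mu_h$ be the law of $(x_h,a_h)$ under $\pi^t$. By~\eqref{eq.Uz}, we have $U_h^t(z)\le\PP_hU_{h+1}^t(z)+\delta_h(z)$, where
\[
\delta_h(z)=30\,\Gamma(z\,|\,Z_h^t)+5\,\Gamma(z\,|\,\tilde Z_h^t)+\tfrac1K+3\cdot\one\{\text{the estimate of round $t$ fails at }(h,z)\}.
\]
Unrolling this with~\eqref{eq.onpolicy} gives $U_1^t(x_1)\le e\sum_h\sum_z\mu_h(z)\delta_h(z)$.

Each design consists of $n$ independent draws from $\mu_h$. Let $Z$ be a list of $n+1$ such draws. By exchangeability,
\[
\EE\sum_z\mu_h(z)\,\Gamma(z\,|\,Z_h^t)=\frac1{n+1}\,\EE\sum_{i=1}^{n+1}\Gamma(z_i\,|\,Z_{-i})\le\frac{\Width_q(n+1)}{n+1},
\]
and the same holds for $\tilde Z_h^t$. The failure indicator has mean at most $2e^{-q}\le2/K$. Hence
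\begin{equation}\label{eq.Umean}
\EE\big[U_1^t(x_1)\,\big|\,\text{earlier rounds}\big]\le\bar\epsilon,\qquad\text{where }\bar\epsilon=100H\epsilon_n .
\end{equation}

Put $\lambda_t=(1-1/q)^{N-t}\in(0,1]$. Iterating~\eqref{eq.Wx} gives
\[
\frac{W_1^N(x_1)}{\bar\epsilon}=\Big(\frac{W_1^0(x_1)}{\bar\epsilon}\Big)^{\lambda_0}\,\Pi^{1/q},\qquad
\Pi=\prod_{t=1}^N\Big(\frac{U_1^t(x_1)}{\bar\epsilon}\Big)^{\lambda_t}.
\]
The first factor is at most $e$, because $W_1^0(x_1)/\bar\epsilon\le K$ and $\lambda_0\le1/\log K$. By~\eqref{eq.Umean} and Jensen's inequality, each factor of $\Pi$ has conditional mean at most one. Thus $\EE\Pi\le1$ and $\Pr(\Pi^{1/q}>e)\le e^{-q}$. Outside this event, $W_1^N(x_1)\le e^2\bar\epsilon\le800H\epsilon_n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.valid}]
Fix such a pair $(h,z)$ and write $\eta=\eta_h(z)$. For $F:\calS\to[0,\infty)$, put $\mathcal TF=\eta+(1-\eta)\PP_hF(z)$. We show by induction on $t$ that
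\begin{equation}\label{eq.super}
W_h^t(z)\ge\mathcal TW_{h+1}^t .
\end{equation}
This holds for $t=0$, because $W_h^0(z)=e^{(H-h)/H}$ is at least $1$ and at least $\sup_yW_{h+1}^0(y)$.

Suppose that it holds for $t-1$. The first argument of the minimum in~\eqref{eq.Uz} is at least $\mathcal TW_{h+1}^{t-1}\ge\mathcal TU_{h+1}^t$. The second is at least $\PP_hU_{h+1}^t(z)+\eta\ge\mathcal TU_{h+1}^t$, because $(h,z)$ is not bad and $\tilde Z_h^t$ is a sublist of $\tilde Z_h$. So $U_h^t(z)\ge\mathcal TU_{h+1}^t$.

Now $\mathcal TF$ is the mean of $F$ under a probability measure on $\calS$ together with one extra point, at which $F$ is set to $1$. H\"older's inequality and~\eqref{eq.Wx} give
\[
W_h^t(z)\ge\big(\mathcal TW_{h+1}^{t-1}\big)^{1-1/q}\big(\mathcal TU_{h+1}^t\big)^{1/q}
\ge\mathcal T\big((W_{h+1}^{t-1})^{1-1/q}(U_{h+1}^t)^{1/q}\big)=\mathcal TW_{h+1}^t .
\]
This proves~\eqref{eq.super}. Finally, $\mathcal Tw_{h+1}$ is at most $1$ and at most $\mathcal TW_{h+1}^N\le W_h^N(z)\le W_h^N(x)$.
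\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.elim}]
We account for bad pairs with the functions
\[
\beta_{H+1}=0,\qquad\beta_h(x)=\sum_{a\in\calA}\big(\one\{(h,x,a)\text{ is bad}\}+\PP_h\beta_{h+1}(x,a)\big).
\]
By~\eqref{eq.bad}, $\EE\beta_1(x_1)\le2(N+1)e^{-q}\sum_{h=1}^H|\calA|^h\le4(N+1)|\calA|^He^{-q}$. By Markov's inequality, $\beta_1(x_1)\le1/K$ with the stated probability. We work on this event.

Let $\bar w_h=w_h+\beta_h$. For every active $z=(x,a)$, with $\eta=\eta_h(z)$,
\begin{equation}\label{eq.wbar}
\bar w_h(x)\ge\PP_h\bar w_{h+1}(z)\qquad\text{and}\qquad
\bar w_h(x)\ge\eta+(1-\eta)\PP_h\bar w_{h+1}(z).
\end{equation}
If $(h,z)$ is not bad, both follow from Lemma~\ref{lem.valid}, $w_{h+1}\le1$ and $\beta_h(x)\ge\PP_h\beta_{h+1}(z)$. If it is bad, both follow from $\bar w_h(x)\ge1+\PP_h\beta_{h+1}(z)$. In particular, every policy that uses active actions satisfies
\begin{equation}\label{eq.supermart}
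\EE_\pi\bar w_h(x_h)\le\bar w_1(x_1),\qquad\EE_\pi\beta_h(x_h)\le\beta_1(x_1).
\end{equation}

Let $Q_h^\dagger$ and $V_h^\dagger$ be the optimal value functions when only active actions are allowed. We claim that for all active pairs,
\begin{equation}\label{eq.Qerr}
|\widehat Q_h(x,a)-Q_h^\dagger(x,a)|\le2H\bar w_h(x).
\end{equation}
At a bad pair, the left side is at most $H$ and $\bar w_h(x)\ge1$. At any other pair, we use backward induction on $h$. The function $E=|\widehat V_{h+1}-V_{h+1}^\dagger|/(2H)$ is at most $\min\{1/2,\bar w_{h+1}\}$, and the error of $\widehat P\widehat V_{h+1}(z)$ is at most $H\eta$. Therefore
\[
\frac{|\widehat Q_h(z)-Q_h^\dagger(z)|}{2H}\le\frac\eta2+\PP_hE(z)\le\eta+(1-\eta)\PP_hE(z)\le\bar w_h(x),
\]
where the last step is~\eqref{eq.wbar}.

By~\eqref{eq.Qerr}, every surviving action satisfies $V_h^\dagger(x)-Q_h^\dagger(x,a)\le8H\bar w_h(x)$. Moreover, some surviving action has gap at most $4H\beta_h(x)$. This is clear if an optimal action $a^\dagger$ survives. Otherwise, a maximizer $\hat a$ of $\widehat Q_h(x,\cdot)$ survives, and
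\[
V_h^\dagger(x)\le\widehat Q_h(x,a^\dagger)+2H\bar w_h(x)
\le\widehat Q_h(x,\hat a)-4Hw_h(x)+2H\bar w_h(x)
\le Q_h^\dagger(x,\hat a)+4H\beta_h(x).
\]
Both conclusions now follow from~\eqref{eq.supermart} and the telescoping identity
\[
V^\dagger-V_f^\pi=\sum_h\EE_\pi\big[V_h^\dagger(x_h)-Q_h^\dagger(x_h,a_h)\big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.base}]
Phase $j$ has $2HNn_j$ episodes, where $n_j=2^{j-1}$. The first phase costs at most $2H^2N$. If any phase is completed within $K$ episodes, then $N+1\le K$. Lemmas~\ref{lem.small} and~\ref{lem.elim} therefore fail in a given completed phase with probability at most $5K^2|\calA|^He^{-q}\le5p/K^3$. Since $K\ge16$, they hold in all completed phases with probability at least $1-p/(2K)$.

On this event, each episode of phase $j+1$ has regret at most
\[
8H^2(800H\epsilon_{n_j}+1/K)+4H^2j/K .
\]
Phase $j+1$ has $4HNn_j$ episodes. It starts only if phase $j$ was completed, in which case $n_j+1\le2n_j\le K/(Hq)$. The width term therefore contributes $O(H^4N\Width_q(K/(Hq)))$ in each of the $O(\log K)$ phases. The terms proportional to $1/K$ contribute $O(H^3\log K)$ in total. The sum is at most $R_0$ if $C_0$ is large enough.
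\end{proof}

\subsection{Proof of Lemma~\ref{lem.dual}}

\noindent\emph{The good event.} Each copy of Algorithm~\ref{alg.primal} sees only its own episodes, so its run is a prefix of an uninterrupted run of $K$ episodes. By Lemma~\ref{lem.base}, with probability at least $1-p/2$, every copy has regret at most $R$. Regret is nonnegative in each episode, and $\calD(Y^\star)\le\calD(Y)$. Hence every set $I$ of episodes played by a copy with multiplier $Y$ satisfies
\begin{equation}\label{eq.cut}
0\le G(I)\le(1+Y)R+(Y-Y^\star)\,\sigma(I).
\end{equation}
By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-p/2$, the observed and expected surpluses differ by at most $R/4$ on every interval of episodes. We work on both events.

\medskip
\noindent\emph{Blocks.} The observed surplus of one episode is at most $2H\le R/4$ in absolute value. The surpluses of a block therefore all have the sign of the block, and their absolute values lie in the following ranges:
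\[
\text{observed: }[R,\tfrac54R],\qquad
\text{expected: }[\tfrac34R,\tfrac32R],\qquad
\text{observed on replay: }[\tfrac12R,\tfrac74R].
\]
The upper bounds on absolute values also hold for a block or replay that is cut short at episode $K$.

Before each new block, $|B|\le2R$, and after it $|B|\le13R/4$. Each replay or write-off moves $B$ toward zero by at least $R/2$ without crossing zero. So each new block is followed by at most three such corrections. An epoch has at most $2M$ new blocks and at most $6M$ corrections.

\medskip
\noindent\emph{The bracket.} We claim that $Y_-\le Y^\star\le Y_+$ at all times, and that each nonempty store satisfies
\begin{equation}\label{eq.store}
G(\calB_s)\le|Y_s-Y^\star|\,|\sigma(\calB_s)| .
\end{equation}
This holds initially. Suppose that an epoch ends with $M$ blocks of sign $s$, and let $I$ be their episodes. Since $1+Y\le\frac32(1+Y_-)$, we have $|\sigma(I)|\ge\frac34MR\ge4(1+Y)R/\rho$. Then~\eqref{eq.cut} gives
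\[
0\le G(I)\le(Y+s\rho/4-Y^\star)\,\sigma(I).
\]
As $\sigma(I)$ has sign $s$, this proves the claim for the new endpoint and store. The other endpoint and store are unchanged.

While $Y_+=\infty$, we have $M=8$, and an epoch that ends with negative sign multiplies $1+Y_-$ by $5/4$. Also $1+Y_-\le1+K$. Once $Y_+$ is finite, $\rho=Y_+-Y_-$ shrinks by a factor $3/4$ in each epoch. So $M$ is nondecreasing, and it is at least $8(4/3)^i$ in the $i$th epoch with finite $Y_+$. A completed epoch contains at least $M$ episodes. The number of epochs is therefore at most $\log_{5/4}(1+K)+\log_{4/3}K+2\le J$.

Put $\Lambda=1+Y^\star$. In every epoch,
\begin{equation}\label{eq.price}
M\,|y-Y^\star|\le9\Lambda\qquad\text{for all }y\in[Y_-,Y_-+\rho].
\end{equation}
Indeed, if $Y_+$ is finite, then $|y-Y^\star|\le\rho$ and $M\rho\le9(1+Y_-)$. Otherwise $M=8$ and $|y-Y^\star|\le\Lambda$.

\medskip
\noindent\emph{The Lagrangian gap.} By~\eqref{eq.cut} and~\eqref{eq.price}, the new blocks of one epoch contribute at most $\frac32\Lambda R+3MR\,|Y-Y^\star|\le29\Lambda R$ to $G$.

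A nonempty store $\calB_s$ has $M'\le M$ blocks, and its endpoint $Y_s$ lies in $[Y_-,Y_-+\rho]$. Each stored block is replayed at most $\lceil6M/M'\rceil\le7M/M'$ times in the epoch. By~\eqref{eq.store} and~\eqref{eq.price}, these replays contribute at most
\[
\frac{7M}{M'}\cdot|Y_s-Y^\star|\cdot\frac32M'R\le95\Lambda R.
\]
There are two stores, so $G([K])\le220J\Lambda R$.

\medskip
\noindent\emph{The surplus.} Let $n_{\rm def}$ count the write-offs that increase $B$, and let $n_{\rm sur}$ count those that decrease it. The final balance, a possible unfinished block or replay, and the concentration error together give
\[
\big|\sigma([K])-R\,(n_{\rm sur}-n_{\rm def})\big|\le\tfrac{13}4R+\tfrac74R+\tfrac14R\le6R .
\]
A deficit is written off only when $Y_+=\infty$, and then $M=8$. Hence $n_{\rm def}\le48J$. A surplus is written off only when $Y_-=0$, and then~\eqref{eq.price} gives $6MY^\star\le54\Lambda$. Hence $Y^\star n_{\rm sur}\le54J\Lambda$. It follows that $\sigma([K])\ge-54JR$ and $Y^\star\sigma([K])\le60J\Lambda R$.\qed

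\section{Proofs for Section~\ref{sec.further}}\label{app.further}

\begin{proof}[Proof of Lemma~\ref{lem.width}]
Both bounds increase with $n$, so it suffices to consider a design $z_1,\dots,z_n$ of length exactly $n$.

(a) For each $i$, take any $P^i,\tilde P^i\in\calP$ admissible in the definition of $\Gamma(z_i\,|\,Z_{-i})$. Choose a set $S_i\subseteq\calS$ such that $\omega_i=(P^i-\tilde P^i)(S_i\,|\,z_i)$ is their total variation distance at $z_i$. Define $v^i\in\mathbb R^n$ by $v_j^i=(P^i-\tilde P^i)(S_j\,|\,z_j)$.

These vectors lie in a subspace of dimension at most $d$. Let $\Pi$ be the orthogonal projection onto it. Since $\TV^2\le\Delta/2$, we have $\|v^i\|^2\le1+q/2\le q$. Hence $\omega_i^2=\langle\Pi e_i,v^i\rangle^2\le q\,\Pi_{ii}$. Summing gives $\sum_i\omega_i^2\le qd$, and so $\sum_i\omega_i\le\sqrt{qdn}$.

(b) Assign each entry to one chain, and order the entries of each chain from most to least informative. By data processing, each of the $k-1$ predecessors of the $k$th entry has discrimination at least that of this entry. For $k\ge2$, its leave-one-out value of $\Gamma$ is thus at most $\sqrt{q/(2(k-1))}\le\sqrt{q/k}$. For $k=1$, it is at most $1\le\sqrt q$. A chain with $n'$ entries contributes at most $2\sqrt{qn'}$, and the Cauchy--Schwarz inequality completes the proof.
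\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.cases}]
For (i) and (ii), use the reduction of Section~\ref{sec.setup}. In (i), all three kinds of steps satisfy Lemma~\ref{lem.width}(a). In (ii), the pairs that share the original $(x,a)$ form a chain. In (iii), all pairs form a single chain, because $\min\{\xi,\ell\}$ is a function of $\min\{\xi,\ell'\}$ whenever $\ell\le\ell'$.

In each case $\Width_q(K/(Hq))\le2\sqrt{\kappa K/H}$. For $K\ge H$, Theorem~\ref{thm.main} gives $\tilde O(H^{4.5}\log|\calA|\sqrt{\kappa K})$, which is the stated bound. For $K<H$, the trivial bound $HK$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
Choose a design $z_1,\dots,z_n$ with $n\le K$. Choose $P^i,\tilde P^i,S_i,\omega_i$ as in the proof of Lemma~\ref{lem.width}(a), now with $q=1$. We can do this so that $\sum_i\omega_i\ge\Width_1(K;\calP)/2$. Order the entries so that $\omega_1\ge\dots\ge\omega_n$, and let $m$ maximize $m\omega_m$. Since $\omega_i\le m\omega_m/i$,
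\begin{equation}\label{eq.star}
m\omega_m\ge\frac{\Width_1(K;\calP)}{2(1+\log K)}.
\end{equation}
Let $\Delta_{ij}=\Delta(P^i(z_j),\tilde P^i(z_j))$. Each row of this matrix sums to at most $3$, because $\Delta_{ii}\le2$. So the set $I=\{j\le m:\sum_{i\le m}\Delta_{ij}\le6\}$ has at least $m/2$ elements.

\medskip
\noindent\emph{The family.} The actions are $(j,s)\in I\times\{\pm1\}$. At the initial state, action $(j,s)$ leads to the state $(j,s,y)$ with $y\sim P(z_j)$. The only reward is paid at that state and equals
\[
\tfrac12+\tfrac s2\big(\one\{y\in S_j\}-\bar P(S_j\,|\,z_j)\big)\in[0,1].
\]
Consider the models $P^{i,\pm}=\bar P\pm(P^i-\tilde P^i)/4$ for $i\in I$. They belong to $\calP$. For example, $P^{i,+}=\frac12\bar P+\frac14P^i+\frac14(2\bar P-\tilde P^i)$.

Symmetry gives $0\le P\le2\bar P$ for all $P\in\calP$. Hence $P^{i,\pm}\ge\bar P/2\ge(P^i+\tilde P^i)/8$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, we obtain
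\[
\mathrm{KL}\big(\bar P(z_j)\,\|\,P^{i,\pm}(z_j)\big)\le\Delta_{ij}/2 .
\]

\noindent\emph{Two models that are hard to distinguish.} Fix an algorithm and let $K'=\lfloor m/48\rfloor$, so that $m/48\le K'+1\le K$. Let $\nu_j$ be the expected number of the first $K'$ episodes that use index $j$, under $\bar P$. By the chain rule, the divergence between the laws of these episodes under $\bar P$ and under $P^{i,\pm}$ is at most $\frac12\sum_{j\in I}\nu_j\Delta_{ij}$. The average of this bound over $i\in I$ is at most $3K'/|I|\le1/8$.

Fix an $i\in I$ for which the bound is at most $1/8$. By Pinsker's inequality and the triangle inequality, the laws of the initial actions in the first $K'+1$ episodes under $P^{i,+}$ and $P^{i,-}$ are within total variation distance $1/2$.

The values of any action under these two models sum to $1$, and each model has optimal value at least $1/2+\omega_m/8$. So the two gaps of any action sum to at least $\omega_m/4$. Gaps are nonnegative, and hence the two expected regrets sum to at least $\frac12(K'+1)\omega_m/4\ge m\omega_m/384$. One of them is at least $m\omega_m/768$, and~\eqref{eq.star} completes the proof.
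\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.vtr}]
The first and third steps are known, and the pairs at the second step form a single chain. The upper bound follows from Theorem~\ref{thm.main} and Lemma~\ref{lem.width}(b).

For the lower bound, let $\epsilon=\frac14\sqrt{m/K}$ and draw $\theta$ uniformly from $\{\pm\epsilon\}^m$. If $K\ge m^3$, then $\|\theta\|_1\le1$ and $\EE\xi_j=\theta_j$. In the unrestricted family, use instead the product law with these means, which exists for $K\ge m$. Choosing the wrong sign at $j$ costs $\epsilon$.

Flipping $\theta_j$ changes the observations of a value-targeted learner only in episodes that visit $j$. The expected number of these is $K/m$, and each contributes divergence $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2$. The total divergence is at most $1/4$, so the total variation distance is at most $1/2$. Averaged over $\theta$, the policy of each episode therefore chooses the wrong sign at each $j$ with probability at least $1/4$. The average regret is at least $K\epsilon/4=\sqrt{mK}/16$.
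\end{proof}

\end{document}
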